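# Weak and Strong Solutions of Linear Systems with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a homogeneous system with constant coefficients on a bounded Lipschitz domain in $\mathbb R^d$. Are the functions smooth up to the boundary dense in the graph space of $P$? Are the solutions smooth up to the boundary dense among the square integrable solutions? For $d=2$ both answers are yes. For $d=3$ the first is no, for a second order system on a torus of revolution. For operators of constant real rank, with either three variables or one unknown, the second is yes on all such domains if and only if the compatibility operator of $P$ has constant complex rank.

## §1. Introduction.

A linear law of continuum physics usually comes with two extremum principles. One ranges over the fields satisfying certain differential equations, the other over fields orthogonal to these. If only smooth fields are admitted, we have two projection problems in an incomplete space. Each has a weak solution, the limit of its minimizing sequences.

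Moreau [1] observed that the two weak solutions need not match, and gave abstract conditions under which they do. For orthogonal subspaces $F,G$ of a pre-Hilbert space $H$, his condition reads

$$\operatorname{dist}(z,F)^2+\operatorname{dist}(z,G)^2=\|z\|^2\qquad(z\in H),\tag{1.1}$$

which means that $F+G$ is dense. He verified his conditions in one example, by potential theory. The practical question remains whether (1.1) is automatic when the coefficients are constant and the boundary is smooth.

Let $P$ be a system of $l$ equations in $m$ unknowns, with constant coefficients and homogeneous of order $k$. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. We call the elements of $C^\infty(\overline\Omega)$ *smooth*. Take for $F$ the graph or the kernel of $P$ on smooth functions, and for $G$ the corresponding space built from the adjoint on test functions. Then (1.1) becomes, respectively:

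**(W)** Smooth functions are dense in $\{u\in L^2(\Omega):Pu\in L^2(\Omega)\}$ for the graph norm.

**(R)** Smooth solutions of $Pu=0$ are dense among the solutions in $L^2(\Omega)$.

Property (W) is the identity of weak and strong extensions. For first order systems it goes back to Friedrichs [1], and for a single equation of any order to Hörmander [1], [2]. It is also known for particular higher order systems; see for instance Pauly, Schomburg [1]. The counterexample of Moyer [1] involves boundary conditions. I know of no earlier counterexample to (W) with constant coefficients on a smooth domain.

Property (R) is a theorem of Runge's type. For a single elliptic equation see Malgrange [1] and Browder [1]. For general systems, the approximation theorem of Ehrenpreis [2] and Palamodov [1] concerns convex sets and local convergence. Barrett [1] and Barrett, Fornæss [1] found failures of approximation up to the boundary for holomorphic functions of two variables. On strictly star-shaped domains, both (W) and (R) follow by dilation.

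Section 2 collects some algebra. In Section 3 we prove that **(W) and (R) hold for every homogeneous system in the plane**. They also hold in any dimension if $P$ has constant real rank and its compatibility operator has constant complex rank.

In Section 4 we show that **(W) fails in $\mathbb R^3$**. On a suitably placed torus of revolution, smooth functions are not dense in

$$\{u\in L^2:\ \partial_1\partial_3u\in L^2,\ \partial_2\partial_3u\in L^2\}.$$

For homogeneous systems, neither the order, nor the number of equations, nor the dimension can be lowered. The same failure occurs for every homogeneous system of order at least two in $\mathbb R^3$ with a simple real characteristic. We also obtain mutually polar subspaces, in Moreau's exact sense, which violate (1.1).

In Sections 5 and 6 we prove that **the condition on the compatibility operator is necessary for (R) to hold on all smooth domains**, provided $P$ has constant real rank and either $d=3$ or $m=1$. If a loss of derivatives is allowed, the same condition classifies all homogeneous systems in three variables. The domains of Section 5 are modelled on Barrett's. His use of rotational symmetry is replaced by the method of Ehrenpreis [1] for Hartogs' theorem.

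## §2. Elements of the Algebra of Symbols.

### 2.a. Notation.

Throughout, $d\ge2$, $k\ge1$, and $P(\xi)\ne0$ is an $l\times m$ matrix of complex polynomials. A matrix is *homogeneous* if all its entries are homogeneous of one degree. We use one letter for $P(\xi)$ and $P(\partial)$.

The space $H^s(\Omega)$ consists of restrictions from $H^s(\mathbb R^d)$. Its dual is the space $H^{-s}_{\overline\Omega}$ of elements of $H^{-s}(\mathbb R^d)$ supported in $\overline\Omega$, in which $C_c^\infty(\Omega)$ is dense. The version of (R) with loss of derivatives is:

**(R′)** Every solution belonging to some $H^s(\Omega)$ is a limit of smooth solutions in some $H^{s'}(\Omega)$.

### 2.b. Three conditions.

The commutative algebra used below is in Eisenbud [1]. Let $N\subset\mathbb C[\xi]^m$ be the module generated by the rows of $P$, and let $M=\mathbb C[\xi]^m/N$. An *associated variety* is the zero set of a prime ideal which is the annihilator of the class in $M$ of a homogeneous row $L$. We call it *thin* if its dimension is between $1$ and $d-2$.

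For $\zeta\in\mathbb C^d\setminus0$, let $\mathcal O_\zeta$ be the local ring of projective space at $\zeta$, with maximal ideal $\mathfrak m$. Homogeneous polynomials give elements of $\mathcal O_\zeta$ after division by powers of a linear form which does not vanish at $\zeta$. In this way we obtain $N_\zeta\subset\mathcal O_\zeta^m$ and $M_\zeta$. Consider the conditions:

**(C)** The rank of $P(\xi)$ is constant on $\mathbb R^d\setminus0$.

**(F)** Every $N_\zeta$ is free.

**(D)** Over every $\mathcal O_\zeta$, the matrix $P$ is equivalent to one with at most one nonzero entry in each column.

Equivalence means multiplication on both sides by invertible matrices. Clearly (D) implies (F), and (D) holds if $l=1$. It also holds if $d=2$, because $\mathcal O_\zeta$ is then a principal ring.

Let $N'\supset N$ consist of the rows whose annihilator in $M$ has a zero set of codimension at least two. If $m=1$, then $N'$ is generated by the greatest common divisor of the entries of $P$. If $d=3$, then $\mathcal O_\zeta$ is regular of dimension two. By the Auslander–Buchsbaum formula, $N_\zeta$ is then free exactly when the line $\mathbb C\zeta$ is not an associated variety, and the same criterion applies to $N'$. Hence:

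(2.1) *If $d=3$ or $m=1$, every $N'_\zeta$ is free. Condition (F) then holds if and only if $N_\zeta=N'_\zeta$ for all $\zeta$, that is, if and only if there is no thin variety.*

Let $r$ be the generic rank of $P$. By Cramer's rule, every minor of order $r$ annihilates the torsion of $M$. Hence:

(2.2) *Under (C), the annihilator of $N'/N$ has no real zero other than $0$. In particular, thin varieties have no real point other than $0$.*

### 2.c. The compatibility operator.

The homogeneous relations $aP=0$ of one sufficiently large degree generate all relations over every $\mathcal O_\zeta$. Let $A$ have a basis of them as its rows, with $A=0$ if there are none. This is the *compatibility operator*. Since $A$ presents $N_\zeta$, condition (F) says that $A(\zeta)$ has constant rank on $\mathbb C^d\setminus0$.

Assume (F). Cramer's rule gives homogeneous matrices $B$ and $A_1$ such that

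$$\operatorname{im}B(\zeta)=\ker A(\zeta),\qquad \operatorname{im}A(\zeta)=\ker A_1(\zeta)\qquad(\zeta\in\mathbb C^d\setminus0).$$

We call $(B,A)$ and $(A,A_1)$ *exact pairs*, and put $\kappa=\deg B$.

For any exact pair $(B,A)$ and large $n$, there are homogeneous matrices $X_\alpha,Y_\alpha$ with

$$\xi^\alpha I=BX_\alpha+Y_\alpha A\qquad(|\alpha|=n).\tag{2.3}$$

Indeed, both ranks are constant, so the pair is split exact over every $\mathcal O_\zeta$. The polynomials $\pi$ for which $\pi I$ has the form $BX+YA$ therefore form a homogeneous ideal with no zero other than $0$. The Nullstellensatz gives (2.3).

**Lemma.** *Assume (F), and let $O$ be a ball containing $\overline\Omega$. There is $\mu\ge0$ such that, for each $s$, the equation $Pw=B\psi$ in $O$ is solved by a continuous linear map $\psi\mapsto w$ from $H^{s-k+\kappa}(\mathbb R^d)$ to $H^{s-\mu}(O)$. Under (C), one can take $\mu=0$.*

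*Proof:* The matrices $P$ and $B$ have the same image over the field of rational functions. Thus $qB=PB'$ for a polynomial $q\ne0$ and a polynomial matrix $B'$. Cut off $\psi$ outside a neighborhood of $\overline O$, and put $w=B'(E*\psi)$, where $E$ is a fundamental solution of $q$. This proves the first assertion, since $E$ has finite order on bounded sets.

Under (C), $P(\xi)$ and $B(\xi)$ have the same image for every real $\xi\ne0$. The Moore–Penrose inverse $P^+(\xi)$ is continuous there and homogeneous of degree $-k$. Use the multiplier $P^+B$ on the frequencies $|\xi|\ge1$, and the first construction on the smooth remainder of $\psi$. ∎

### 2.d. Plane waves with polynomial coefficients.

Let $\xi(y)$, $y\in\mathbb C^{d-1}$, be an affine chart of projective space with $\xi(0)=\zeta$. Let $F_0,F_1,\dots$ be distributions in $\Omega$ with $\nabla F_\nu=\zeta F_{\nu+1}$. The formal series in $y$

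$$\Phi_j=\sum_{\nu\ge0}\frac{((\xi(y)-\zeta)\cdot x)^\nu}{\nu!}F_{j+\nu}$$

satisfy $\nabla\Phi_j=\xi(y)\Phi_{j+1}$.

Let $\lambda$ be a linear form on $\mathcal O_\zeta^m$ which vanishes on $N_\zeta+\mathfrak m^n\mathcal O_\zeta^m$ for some $n$. Define $u_i=\lambda(\Phi_0\mathbf e_i)$, where the $\mathbf e_i$ are the coordinate rows. Each $u_i$ is a finite sum. For any homogeneous row $L$ of degree $j$,

$$Lu=\lambda\big(\Phi_j\,L(\xi(y))\big).\tag{2.4}$$

In particular, $Pu=0$.

## §3. Cases of Consistency.

### 3.a. Kernels supported in a cone.

Representation formulas were combined with the Nullstellensatz by Smith [1] for injective symbols. For exact pairs compare Gmeineder, Schiffer [1], and for the de Rham complex Costabel, McIntosh [1].

Put $\sigma(x)=\operatorname{dist}(x,\Omega)$. Cover $\overline\Omega$ by finitely many balls $O_i$, with open convex cones $\Gamma_i$ and a constant $c>0$, such that for $x\in O_i$ and sufficiently short $h\in\Gamma_i$,

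$$x\in\overline\Omega\ \Rightarrow\ x-h\in\Omega,\qquad x\notin\Omega\ \Rightarrow\ \sigma(x+h)\ge\sigma(x)+c|h|.\tag{3.1}$$

Choose $\theta_i\in C_c^\infty(O_i)$ whose sum $\theta$ equals $1$ near $\overline\Omega$.

Write $f_t=t^{-d}f(\cdot/t)$. If $\rho$ is a test function of integral $1$, differentiation in $t$ gives

$$\rho_a-\rho_b=\operatorname{div}\int_a^b(x\rho)_t\,dt\qquad(0\le a<b,\ \ \rho_0=\delta).\tag{3.2}$$

Take $\rho$ supported in $\Gamma_i$ and $r>0$ small. Expanding the $n$-th convolution power of $\delta-\rho_r$, we get

$$\delta=\sum_{|\alpha|=n}\partial^\alpha G_{i\alpha}+S_i,\qquad |\widehat G_{i\alpha}(\xi)|\le C\min(r,|\xi|^{-1})^n.\tag{3.3}$$

Here $G_{i\alpha}$ is supported in $\Gamma_i\cup\{0\}$ and $S_i\in C_c^\infty(\Gamma_i)$. All supports lie within distance $O(r)$ of $0$.

### 3.b. Potentials near the boundary.

**Lemma.** *Let $(B,A)$ be an exact pair, with $\deg B=\kappa$. Suppose that $b\in H^s(\mathbb R^d)$ vanishes in $\Omega$ and that $Ab=0$ near $\overline\Omega$. Then $b=B\phi$ near $\overline\Omega$, for some compactly supported $\phi\in H^{s+\kappa}(\mathbb R^d)$ which vanishes in $\Omega$.*

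*Proof:* By (2.3) and (3.3), every distribution $f$ satisfies

$$\theta f=B\mathcal Xf+\mathcal YAf+\mathcal Kf+\mathcal Sf,\tag{3.4}$$

where

$$\mathcal Xf=\sum\theta_iX_\alpha G_{i\alpha}*f,\qquad \mathcal Yf=\sum\theta_iY_\alpha G_{i\alpha}*f,$$

$$\mathcal Kf=\sum[\theta_i,B]X_\alpha G_{i\alpha}*f,\qquad \mathcal Sf=\sum\theta_iS_i*f.$$

The operator $\mathcal X$ gains $\kappa$ derivatives. In $\mathcal K$, at most $n-1$ derivatives fall on $G_{i\alpha}$. So $\mathcal K$ gains one derivative, and its norm on $H^s$ is $O(r)$. Fix $r$ so that this norm is less than $1$.

By (3.1), all four operators preserve vanishing in $\Omega$, and vanishing in $U=\{\sigma<\eta\}$ for any $\eta>0$. Choose $\eta$ so small that $\theta=1$ and $Ab=0$ in $U$, and that $\mathcal Sf=0$ in $U$ whenever $f=0$ in $\Omega$. The last requirement can be met because $0\notin\operatorname{supp}S_i$.

Then $b=B\mathcal Xb+\mathcal Kb$ in $U$. Since $AB=0$, it follows that $A\mathcal Kb=0$ in $U$. The same argument therefore applies to $\mathcal Kb$, with the same $U$. Iterating, we find that $\phi=\mathcal X\sum_{j\ge0}\mathcal K^jb$ has the required properties. ∎

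### 3.c. Approximation under condition (F).

**Proposition.** *Under (F), every solution in $H^s(\Omega)$ is a limit of smooth solutions in $H^{s-\mu}(\Omega)$, so (R′) holds. Under (F) and (C), both (W) and (R) hold.*

*Proof:* We treat two cases together. In the first, $u\in H^s(\Omega)$ and $f=Pu=0$. In the second, (C) holds, $s=0$, and both $u$ and $f=Pu$ are in $L^2(\Omega)$.

Extend $u$ to $\tilde u\in H^s(\mathbb R^d)$, and extend $f$ by zero to $f_0$. Apply Lemma 3.b to $Af_0$ and the pair $(A,A_1)$. Subtracting the resulting potential from $f_0$, we obtain an extension $\tilde f\in L^2$ of $f$ with $A\tilde f=0$ near $\overline\Omega$. In the first case simply take $\tilde f=0$.

A second application of the lemma gives

$$P\tilde u-\tilde f=B\phi\quad\text{near }\overline\Omega,$$

where $\phi\in H^{s-k+\kappa}$ vanishes in $\Omega$. Translate each $\theta_i\phi$ by short vectors of $\Gamma_i$, and leave $(1-\theta)\phi$ in place. This produces $\phi_j\to\phi$, with each $\phi_j$ vanishing near $\overline\Omega$.

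By Lemma 2.c, we can solve $Pw_j=B(\phi_j-\phi)$ with $w_j\to0$ in $H^{s-\mu}(O)$. Then $P(\tilde u+w_j)=\tilde f$ near $\overline\Omega$. Mollifying $\tilde u+w_j$ completes the proof. ∎

### 3.d. Approximation under condition (D).

**Proposition.** *Under (D), both (W) and (R) hold. In particular, they hold for every homogeneous system on every bounded Lipschitz domain in the plane.*

*Proof:* We first show that, for all $s,t$, smooth functions are dense in

$$\{u\in H^s(\Omega):Pu\in H^t(\Omega)\}.\tag{3.5}$$

Put $Q(\xi)=P(-\xi)^{\mathsf T}$. The annihilator of the smooth functions in the graph is described by

$$\mathcal V=\{v\in H^{-t}_{\overline\Omega}:Qv\in H^{-s}(\mathbb R^d)\}.$$

By the Hahn–Banach theorem, it suffices to show that $\mathcal V$ equals the graph closure $\mathcal V_0$ of $C_c^\infty(\Omega)$.

Near each $\zeta$, write $Q=U\Delta V$. Here $U,V$ are invertible over $\mathcal O_\zeta$, and $\Delta$ is rational, homogeneous of degree $k$, with at most one nonzero entry in each row. Let the homogeneous polynomial $\pi$, with $\pi(\zeta)\neq0$, clear the denominators of $U^{\pm1}$, $V^{\pm1}$ and $\Delta$. Select finitely many such $\pi_a$ with no common zero other than $0$. After taking powers, they all have one degree $n$.

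The polynomial matrices $E_a=\pi_aV_a$, $T_a=\pi_a^2V_a^{-1}$ and $D_a=\pi_a\Delta_a$ satisfy

$$T_aE_a=\pi_a^3I,\qquad D_aE_a=(\pi_a^2U_a^{-1})Q,\qquad QT_a=(\pi_aU_a)D_a.\tag{3.6}$$

The Nullstellensatz and (3.3), applied to the cone $-\Gamma_i$, give

$$\delta=\sum_a\pi_a^3(\partial)G_{ia}+S_i,$$

where convolution by $G_{ia}$ gains $3n$ derivatives. For $v\in\mathcal V$, put

$$v_i=\sum_aG_{ia}*T_a(\theta_iE_av).$$

We use a theorem of Hörmander ([4], Theorem 10.3.2): if $w$ is a scalar distribution with compact support and $p(\partial)w\in H^\tau$, then $p^{(\alpha)}(\partial)w\in H^\tau$ for every derivative $p^{(\alpha)}$ of the polynomial $p$. By Leibniz' formula, $p(\partial)(\theta_iw)\in H^\tau$ as well.

By (3.6), $D_aE_av\in H^{-s-2n}$. Each row of $D_a$ acts on only one component, so $D_a(\theta_iE_av)\in H^{-s-2n}$. Using (3.6) again, we obtain $Qv_i\in H^{-s}$; clearly also $v_i\in H^{-t}$. The support of $v_i$ is a compact subset of $\overline\Omega\cap O_i$. Translation along $-\Gamma_i$, followed by mollification, shows that $v_i\in\mathcal V_0$.

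The remainder is

$$\mathcal Rv=v-\sum_iv_i=\sum_iS_i*(\theta_iv)-\sum_{i,a}G_{ia}*T_a[\theta_i,E_a]v.$$

The operator $\mathcal R$ maps $\mathcal V$ into itself and gains one derivative. For large $j$ we thus have $\mathcal R^jv\in H^{\max(-t,\,k-s)}_{\overline\Omega}\subset\mathcal V_0$. Hence $v\in\mathcal V_0$. This proves density in (3.5), and in particular (W).

To prove (R), choose $t$ with $t+k\ge2\mu$, and put

$$Y=\{w\in H^{t+k-\mu}(\Omega):Pw\in H^t(\Omega)\},\qquad Z=\{f\in H^t(\Omega):Af=0\}.$$

Apply (3.4) to a bounded linear extension of $f\in Z$, and restrict to $\Omega$. The term $\mathcal YAf$ disappears. So $B\mathcal X$ induces on $Z$ the identity minus a compact operator. By Lemma 2.c its range lies in $PY$. Therefore $P:Y\to Z$ has a range of finite codimension, which is consequently closed.

Let $u\in L^2(\Omega)$ be a solution. By density in (3.5), there are smooth $u_j\to u$ in $L^2$ with $Pu_j\to0$ in $H^t$. The open mapping theorem gives $w_j\to0$ in $Y$ with $Pw_j=Pu_j$. The solutions $u_j-w_j$ tend to $u$ in $L^2$. By Proposition 3.c, each of them is a limit of smooth solutions in $H^{t+k-2\mu}\subset L^2$. ∎

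### 3.e. Nested domains.

The following observation explains why counterexamples need exact tangencies.

**Proposition.** *Let $P$ be arbitrary, and let $\overline\Omega_\tau\subset\Omega_{\tau'}$ whenever $\tau<\tau'$ in an open interval. Then (W) and (R) hold on $\Omega_\tau$ for all but countably many $\tau$.*

*Proof:* Let $Y_\tau$ be the closure of $P^*C_c^\infty(\Omega_\tau)$ in $L^2(\mathbb R^d)$. By separability, $Y_\tau=\bigcap_{\tau'>\tau}Y_{\tau'}$ with countably many exceptions. Fix a nonexceptional $\tau$, and let $g\in L^2(\Omega_\tau)$ be orthogonal to the smooth solutions. By mollification, $g$ is orthogonal to all solutions in $L^2(\Omega_{\tau'})$ for $\tau'>\tau$. Hence $g\in Y_\tau$, which proves (R). For (W), apply the same argument to the system $Pu-f=0$. ∎

## §4. Weak Extensions Which Are Not Strong.

### 4.a. A torus of revolution.

In $\mathbb R^3$, put $X=(x_1-x_3)/\sqrt2$ and $Y=x_2$. The solid torus with axis $X=Y=0$ and radii $\sqrt2$ and $1$ is defined by $(|x|^2+1)^2<8(X^2+Y^2)$. Equivalently,

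$$T=\{(|x|^2-1)^2<4x_2^2-8x_1x_3\}.\tag{4.1}$$

The plane $x_3=0$ cuts $T$ in two crescents, bounded by Villarceau's circles. Let $\Sigma$ be the one where $x_2>0$. At every nearby height, above or below, the two crescents are joined inside $T$. The next lemma makes this quantitative.

Write $x'=(x_1,x_2)$. Let $\rho$ be a test function of integral $1$ in the unit disc. For a small fixed $\varepsilon_0$, put

$$\varphi(x')=\rho_{\varepsilon_0}(x'-e_2)-\rho_{\varepsilon_0}(x'+e_2).$$

Let $\chi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$. For an integer $j\ge0$ and small $\tau>0$, define

$$\Lambda_\tau(g)=\big\langle g,\ \varphi(x')\,x_3^j\,\chi(x_3/\tau)\big\rangle.$$

Then

$$\Lambda_\tau\big(\delta^{(j)}(x_3)\,1_{x_2>0}\big)=(-1)^jj!,\tag{4.2}$$

whereas $\Lambda_\tau(g)\to0$ as $\tau\to0$ if $g$ is continuous in $T$.

**Lemma.** *Let $C_1,C_2$ be homogeneous rows of degree $j$. If $g\in C^\infty(T)$, $f\in L^2(T)$, and $\partial_ig=C_if$ for $i=1,2$, then*

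$$|\Lambda_\tau(g)|\le C\tau^{1/4}\|f\|_{L^2(T)},$$

*with $C$ independent of $g$, $f$ and $\tau$.*

*Proof:* Write $x_3^j(\chi(x_3/\tau)-\chi(2x_3/\tau))=\chi_++\chi_-$, where $\chi_\pm$ is supported in $\tau/2\le\pm x_3\le2\tau$. We have $\|\chi_\pm^{(i)}\|_2\le C\tau^{j-i+1/2}$.

Let $m_\pm$ be the tangent vector measure of the unit half circle from $e_2$ to $-e_2$ on which $\pm x_1\le0$. Its divergence is $\delta_{e_2}-\delta_{-e_2}$. With $\varepsilon=\sqrt\tau/4$, put

$$W=\int_\varepsilon^{\varepsilon_0}(x'\rho)_t\,dt,\qquad w_\pm=m_\pm*\rho_\varepsilon-W(\cdot-e_2)+W(\cdot+e_2).$$

By (3.2) in two variables, $\operatorname{div}w_\pm=\varphi$. Moreover,

$$\|\partial^\alpha w_\pm\|_{L^2(\mathbb R^2)}\le C_\alpha\,\varepsilon^{-1/2-|\alpha|}.$$

The field $w_\pm(x')\chi_\pm(x_3)$ is supported in $T$. For the terms containing $W$, this holds because $\pm e_2\in T$. For the first term, the left side of (4.1) is at most $(3\varepsilon+4\tau^2)^2\le\tau$. The right side is at least $1-16\varepsilon\tau$ if $|x_2|\ge1/2$. Otherwise $\mp x_1\ge1/2$, and it is at least $2\tau$.

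Integration by parts now gives

$$|\langle g,\varphi\chi_\pm\rangle|\le C\|f\|_2\sum_{i=0}^j\varepsilon^{-1/2-(j-i)}\tau^{j-i+1/2}\le C\tau^{1/4}\|f\|_2.$$

This bounds $\Lambda_\tau(g)-\Lambda_{\tau/2}(g)$. Sum over $\tau,\tau/2,\tau/4,\dots$ ∎

### 4.b. Simple real characteristics.

A real unit vector $e$ is a *simple characteristic* if $\ker P(e)$ is a line $\mathbb Cv$ and the map

$$\mathbb C^3/\mathbb Ce\longrightarrow\mathbb C^l/\operatorname{im}P(e),\qquad\eta\longmapsto(\partial_\eta P)(e)\,v$$

is injective. For example, $e_3$ is a simple characteristic of $Pu=(\partial_1\partial_3u,\partial_2\partial_3u)$.

**Theorem.** *Let $d=3$ and $k\ge2$. If $P$ has a simple real characteristic, then (W) fails on a rotated copy of $T$. Even the elements of $C^\infty(T)$ belonging to the graph space are not dense in it.*

*Proof:* We may assume that $e=e_3$ and that $v$ is the first coordinate vector. The last $m-1$ columns of $P(e)$ are independent. So row operations over $\mathcal O_e$ bring $P$ to the form

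$$\begin{pmatrix}*&I_{m-1}\\ p&0\end{pmatrix},$$

where the column $p$ vanishes at $e$. Simplicity means that its differential has rank two. By Nakayama's lemma, its entries generate $\mathfrak m$. Clearing denominators, we find homogeneous rows $L,C_1,C_2$ with

$$\xi_iL=C_iP\quad(i=1,2),\qquad L(e)v\ne0.$$

Let $j=\deg C_i$, so that $\deg L=j+k-1$.

By (4.1), $x_1x_3<0$ on $T\cap\{x_2=0\}$, so $X$ has the sign of $-x_3$ there. Choose the determination $\vartheta$ of the longitude $\arg(X+iY)$ which lies

- in $[-\pi,0]$ where $x_2\le0$;
- in $(0,\pi)$ where $x_2>0$ and $x_3<0$;
- in $(-2\pi,-\pi)$ where $x_2>0$ and $x_3>0$.

This function is bounded. It is $C^\infty$ in $T\setminus\Sigma$ and jumps by $-2\pi$ across $\Sigma$. Its pointwise gradient extends smoothly to $\overline T$.

Put $u=x_3^{k-2}\vartheta\,v$. Near a point of $\Sigma$, this is a smooth branch minus $2\pi x_3^{k-2}1_{x_3>0}\,v$. The operator $P$ annihilates the latter, because $P(e)v=0$. Different branches differ by polynomials of degree $k-2$, so their derivatives of order at least $k-1$ coincide. It follows that $Pu\in C^\infty(\overline T)$ and

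$$Lu=g_0-2\pi(k-2)!\,(L(e)v)\,\delta^{(j)}(x_3)\,1_{x_2>0},\qquad g_0\in C^\infty(\overline T).$$

By (4.2), $\Lambda_\tau(Lu)$ has a nonzero limit as $\tau\to0$. If $u$ were a graph limit of functions in $C^\infty(T)$, Lemma 4.a would give $|\Lambda_\tau(Lu)|\le C\tau^{1/4}\|Pu\|_2$. This is a contradiction. ∎

For $d>3$, take the product of $T$ with a cube and average over the new variables. Thus *(W) holds for all homogeneous systems on all bounded Lipschitz domains in $\mathbb R^d$, $d\ge2$, exactly when $d=2$.*

### 4.c. Mutually polar subspaces.

One might hope to restore (1.1) by admitting every smooth field orthogonal to $F$, as in Moreau's definition of polarity. This does not help.

**Corollary.** *Let $H=C^\infty(\overline T;\mathbb R^3)$, with the scalar product of $L^2$. Let $F=\{(u,\partial_1\partial_3u,\partial_2\partial_3u):u\text{ smooth}\}$, and let $G$ be its orthogonal in $H$. Then $F$ and $G$ are mutually polar, and (1.1) fails.*

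*Proof:* The space $G$ contains $(-P^*v,v)$ for every test field $v$. Its orthogonal in $H$ is therefore $F$. We know that $(\vartheta,P\vartheta)$ is not in the $L^2$ closure of $F$. It suffices to show that it is orthogonal to $G$.

Extend $(g,v_1,v_2)\in G$ by zero, and put $\psi=\partial_1v_1+\partial_2v_2$ in the sense of distributions on $\mathbb R^3$. Orthogonality to $F$ says that $\partial_3\psi=-g$. Since $\psi$ has compact support, it is a bounded function, Lipschitz in $x_3$. In particular it has no surface part, so $v_1n_1+v_2n_2=0$ on $\partial T$, where $n$ is the normal.

Let $\vartheta_3$ be the pointwise derivative of $\vartheta$. Integration along vertical lines gives

$$\int_T\vartheta g=\int_T\vartheta_3\psi-2\pi\int_\Sigma\psi.$$

By the divergence theorem, the last integral vanishes and the preceding one equals $-\int_Tv\cdot P\vartheta$. ∎

### 4.d. An elliptic example.

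In four variables, real characteristics are not needed.

**Proposition.** *On $\mathbb C^2$, let $Eu=(\partial_{\bar z}u,\partial_wu,\partial_{\bar w}u)$ and $P=\nabla E$. Then $P$ satisfies (C), and (W) fails on a bounded domain with analytic boundary.*

*Proof:* The real symbol is injective, so (C) holds. Let $D$ be the ball $|a-1|^2+(\varrho-2)^2<1$ in $\mathbb C\times\mathbb R$. Put

$$\Omega=\{(ae^{it},\varrho e^{it}):(a,\varrho)\in D,\ t\in\mathbb R\}.$$

Since $(\varrho-2)^2<2|a|$ in $D$, the solution $1/z$ belongs to $L^2(\Omega)$.

For smooth $u$, let $I(a,\varrho)=\oint u\,dz$, integrated over the circle $0\le t\le2\pi$. The coefficients of $d(u\,dz)$ are the components of $Eu$. Stokes' formula therefore gives $|\nabla I|\le C\int_0^{2\pi}|Eu|\,dt$. Also $I(0,2)=0$. By the Sobolev inequalities in dimensions three and four,

$$\sup_D|I|\le C\|Eu\|_{L^4(\Omega)}\le C\|Eu\|_{H^1(\Omega)}.$$

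Suppose that smooth $u_j$ tend to $1/z$ in the graph norm. By Poincaré's inequality, $Eu_j\to0$ in $H^1$. Hence $I_j\to0$ uniformly. But $I_j\to2\pi i$ in $L^2(D)$. ∎

## §5. Solutions Which Cannot Be Approximated.

### 5.a. A continuation lemma.

Let $d\ge3$, and write $x=(z,w)\in\mathbb C\times\mathbb R^{d-2}$. Put $\gamma(w)=\cos(\pi|w|^2)$. Choose a bounded convex domain $\omega\subset(1,\infty)\times\mathbb R^{d-2}$ with $C^\infty$ boundary, containing $(1,6)\times\{|w|<2\}$. Define

$$\Omega_0=\{(z,w):(|z-\gamma(w)|,\,w)\in\omega\}.$$

This domain has $C^\infty$ boundary and is diffeomorphic to $S^1\times B^{d-1}$. It avoids the plane $z=0$. Its boundary touches that plane from one side along $|w|=1$, and from the opposite side along $|w|=\sqrt2$.

We use the division theorem of Ehrenpreis and Malgrange in the following form. It follows from Hörmander [3], Theorem 7.6.11, and the Paley–Wiener theorem.

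(5.1) *Let $p,q$ be polynomials, $Z$ a compact convex set, and $t\in\mathbb R$. There are $t'$ and $C$ with the following property. Every $e\in H^t$ which is supported in $Z$ and belongs to $p\mathcal E'+q\mathcal E'$ can be written $e=qe_1-pe_2$, with $e_i$ supported in $Z$ and $\|e_i\|_{H^{t'}}\le C\|e\|_{H^t}$.*

**Lemma.** *Let $p,q$ be coprime homogeneous polynomials, with $p$ elliptic. Let $g\in H^s(\Omega_0)$ satisfy $pg=qg=0$. Then $g$ continues analytically from $\{5/2<|z|<4,\ |w|<1/2\}$ to a function $g^\sharp$ on $\{0<|z|<4,\ |w|<1/2\}$, and*

$$|g^\sharp(z,w)|\le C\|g\|_{H^s(\Omega_0)}\,|z|^{-n}\qquad(|z|\le3,\ |w|\le1/4).\tag{5.2}$$

*The constants $C$ and $n$ depend only on $p,q,s,\Omega_0$.*

*Proof:* Fix $a=\pm1$, and let $\varrho\in\{1,\sqrt2\}$ be such that $\gamma=a$ on $|w|=\varrho$. For small $\varepsilon>0$, choose a cutoff $\chi(w)$ equal to $1$ for $|w|\le\varrho$ and to $0$ for $|w|\ge\varrho+\varepsilon$, with $\partial^\alpha\chi=O(\varepsilon^{-|\alpha|})$.

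Extend $g$ to $\tilde g\in H^s(\mathbb R^d)$ with comparable norm. In the cylinder $\{|z|<4,\ |w|<2\}$, the distributions

$$b_1=\chi\,p\tilde g,\qquad b_2=\chi\,q\tilde g$$

have compact support, contained in $\{|z-\gamma(w)|\le1\}$. Extend them by zero. The distribution $e=qb_1-pb_2$ vanishes wherever $\chi$ is locally constant. It is therefore supported in

$$Z_\varepsilon=\{|z-a|\le1+c\varepsilon,\ |w|\le2(1+c\varepsilon)\}$$

for a fixed $c$. We take $c\varepsilon\le1/2$.

Apply (5.1) to $e$. The sets $Z_\varepsilon$ are homothetic with bounded ratios, and $p,q$ are homogeneous, so the constants can be taken independent of $\varepsilon$. We obtain

$$q(b_1-e_1)=p(b_2-e_2).$$

Since $p$ and $q$ are coprime, the Fourier transform of $b_1-e_1$ is divisible by $p$ as an entire function. Hence $b_1-e_1=ph$ for some $h\in\mathcal E'$. By the theorem on convex hulls of supports, $h$ is supported in $\{|z|\le5/2\}$. Also, $h$ is the convolution of $b_1-e_1$ with a fundamental solution of $p$. So a fixed negative Sobolev norm of $h$ is at most $C\varepsilon^{-n_1}\|g\|_{H^s}$.

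The distribution $g_a=\tilde g-h$ satisfies $pg_a=0$ in $\{|z|<4,\ |w|<1\}\setminus Z_\varepsilon$. It is analytic there, and equals $g$ for $|z|>5/2$. By unique continuation, the functions obtained from different $\varepsilon$ agree. Thus $g_a$ is defined for all $|z-a|>1$ in this cylinder. Choosing $\varepsilon$ to be a small fixed multiple of $|z-a|-1$, and using interior elliptic estimates, we get

$$|g_a|\le C\|g\|_{H^s}(|z-a|-1)^{-n_2}\qquad(|z|\le3,\ |w|\le1/4).$$

The closed discs $|z\mp1|\le1$ meet only at $0$, and the complement of their union in $\{|z|<4\}$ is connected. So $g_1$ and $g_{-1}$ agree wherever both are defined, and together they define $g^\sharp$. Finally, $\max_a(|z-a|-1)\ge|z|^2/5$ for $|z|\le3$. This gives (5.2). ∎

**Corollary.** *If $g$ is a limit in some $H^s(\Omega_0)$ of smooth solutions of $pg=qg=0$, then $g^\sharp$ is bounded near the origin.*

*Proof:* First let $g$ be smooth. Apply (5.2) with $s=0$ to each derivative of $g$. Every derivative of $g^\sharp$ is then $O(|z|^{-n})$, with the same $n$. Repeated integration along rays in $z$ shows that all these derivatives are bounded. So $g^\sharp$ extends smoothly across $z=0$ for $|w|\le 1/4$, and satisfies $pg^\sharp=0$ there.

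Next we bound this extension uniformly. Let $n$ be the exponent in (5.2) for the given $s$, and put

$$K=\max_{|x|\le1/4}(1/4-|x|)^n\,|g^\sharp(x)|.$$

At a point $x$ realizing $K>0$, let $r=(1/4-|x|)/2$. By ellipticity and homogeneity, $|g^\sharp(x)|$ is at most a constant times the mean of $|g^\sharp|$ on $B(x,r)$. Where $|z|<\eta r$, use the bound $Kr^{-n}$; elsewhere use (5.2). We obtain

$$K\le C\eta^2K+C\eta^{-n}\|g\|_{H^s}.$$

Taking $\eta$ small gives $\sup_{|x|\le1/8}|g^\sharp|\le C\|g\|_{H^s}$. By (5.2), applied to differences, this inequality passes to limits in $H^s(\Omega_0)$. ∎

### 5.b. Thin varieties prevent approximation.

**Theorem.**

1. *If $P$ has a thin variety with no real point other than $0$, then (R′) fails on a linear image of $\Omega_0$.*
2. *If $d=3$ and $P$ has a thin variety spanned by a real vector, then (R′) fails on a rotated copy of $T$.*
3. *If $d=3$ or $m=1$, and $P$ satisfies (C) but not (F), then (R) fails on a linear image of $\Omega_0$.*

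*Proof:* Consider a homogeneous ideal whose zero set has codimension at least two and no real point other than $0$. It contains polynomials $p,q$ as in Lemma 5.a. Indeed, choose elements $f_i$ of one degree with the same zero set. Take $p=\sum\bar f_if_i$, where the bar conjugates the coefficients, and take for $q$ a generic linear combination of the $f_i$.

(1) Let $L$ be a homogeneous row, of degree $j$, whose annihilator is the prime ideal of the variety. Choose $p,q$ in this ideal. For every solution $u$ of $Pu=0$, the function $g=Lu$ satisfies $pg=qg=0$.

Let $\zeta\ne0$ be a point of the variety. Its real and imaginary parts are independent, so after a real linear change of variables $\zeta\cdot x=z$. The class of $L$ in $M_\zeta$ is nonzero. By Nakayama's lemma and Krull's intersection theorem,

$$L\notin N_\zeta+\mathfrak mL+\mathfrak m^n\mathcal O_\zeta^m$$

for some $n$. Choose $\lambda$ vanishing on the right side, with $\lambda(L)=1$.

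In 2.d take $F_\nu=\partial_z^\nu(1/z)$. These are derivatives of a locally integrable function, so we obtain a solution $u$ in some $H^s(\Omega_0)$. By (2.4), $Lu=(-1)^jj!\,z^{-j-1}$, which is unbounded near the origin. Corollary 5.a shows that $u$ is not a limit of smooth solutions in any $H^{s'}(\Omega_0)$.

(2) Rotate so that the variety is $\mathbb Ce_3$. Choose $L$ and $\lambda$ in the same way, and take $F_\nu=\delta^{(\nu)}(x_3)1_{x_2>0}$. These satisfy $\nabla F_\nu=e_3F_{\nu+1}$ in $T$, because $T$ avoids the $x_1$-axis. The resulting solution has $Lu=F_j$, so $\Lambda_\tau(Lu)\ne0$ by (4.2).

For a smooth solution $u'$, we have $\partial_1Lu'=\partial_2Lu'=0$. Lemma 4.a with $f=0$ gives $\Lambda_\tau(Lu')=0$. Thus $u$ is not a limit of smooth solutions, even in the sense of distributions.

(3) Since (F) fails, $d\ge3$. By (2.1), there is $\zeta$ with $N_\zeta\ne N'_\zeta$, and $N'_\zeta$ is free. By (2.2), we can choose $p,q$ annihilating $N'/N$, and arrange that $\zeta\cdot x=z$. Use the chart

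$$\xi(y)\cdot x=z+y_0\bar z+y'\cdot w,$$

and let $J\subset\mathcal O_\zeta$ be the ideal generated by the components of $y'$. We claim that

$$N'_\zeta\not\subset N_\zeta+J\mathcal O_\zeta^m.\tag{5.3}$$

Let the rows of $P'$ be a basis of $N'_\zeta$, and write $P=EP'$. The number of these rows is the generic rank of $P$. The projective line $y'=0$ contains real points, so by (C) the matrix $P$ has this same generic rank on it. Hence the rows of $P'$ remain independent modulo $J$.

If (5.3) were false, we would have $P'\equiv E'EP'$ modulo $J$ for some $E'$. Then $E'E\equiv I$, so $E$ would be left invertible over $\mathcal O_\zeta$. This gives $N_\zeta=N'_\zeta$, a contradiction.

By (5.3) and Krull's theorem, there are a homogeneous row $L\in N'$, of degree $j$, and a linear form $\lambda$ with $\lambda(L)=1$ which vanishes on $N_\zeta+(J+\mathfrak m^n)\mathcal O_\zeta^m$ for some $n$. Take again $F_\nu=\partial_z^\nu(1/z)$. The solution $u$ of 2.d is now a finite combination of the functions $\bar z^\nu z^{-\nu-1}$, so $|u|\le C/|z|$. Since $|z|>1-|\gamma(w)|$ in $\Omega_0$,

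$$\int_{\Omega_0}|u|^2\le C\int_{|w|\le C}\Big(1+\log\frac1{1-|\gamma(w)|}\Big)\,dw<\infty.$$

By (2.4),

$$Lu=\sum_\nu\frac{\lambda(y_0^\nu L)}{\nu!}\,\bar z^\nu F_{j+\nu}.$$

This function is homogeneous of degree $-j-1$ in $z$. Its terms have distinct angular frequencies, and the term $\nu=0$ is nonzero. So it is unbounded near the origin. By Corollary 5.a, $u$ is not an $L^2$ limit of smooth solutions. ∎

## §6. The Systems for Which Duality Is Always Preserved.

### 6.a. Necessary and sufficient conditions.

**Theorem.** *Let $P$ be a homogeneous system with constant coefficients. Suppose either that $d=3$, or that $m=1$ and (C) holds. The following assertions are equivalent:*

*(i) $P$ has no thin variety.*

*(ii) The compatibility operator of $P$ has constant rank on $\mathbb C^d\setminus0$.*

*(iii) (R′) holds on every bounded Lipschitz domain.*

*(iv) (R′) holds on every bounded $C^\infty$ domain diffeomorphic to $S^1\times B^{d-1}$.*

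*If (C) holds, they are also equivalent to each of the following:*

*(v) (W) and (R) both hold on every bounded Lipschitz domain.*

*(vi) On every domain as in (iv), Moreau's relation (1.1) holds for the space $F$ of smooth solutions and the space $G=P^*C_c^\infty(\Omega)$, with the scalar product of $L^2$.*

*Proof:* By (2.1) and 2.c, both (i) and (ii) are equivalent to (F). By Proposition 3.c, they imply (iii), hence (iv).

Conversely, suppose that there is a thin variety. If $d=3$, it is a line, which is either spanned by a real vector or has no real point other than $0$. Under (C), it has no such real point, by (2.2). Parts 1 and 2 of Theorem 5.b then show that (iv) fails.

Now assume (C). By Proposition 3.c, (F) implies (v). Assertion (vi) is a restatement of (R) on the domains in (iv), so it follows from (v). By part 3 of Theorem 5.b, it implies (F). ∎

### 6.b. Special cases.

**Special Case 1.** Consider $p_1u=\dots=p_lu=0$ in any number of variables. Suppose that the $p_i$ are homogeneous of one degree and have no common real zero other than $0$. Divide them by their greatest common divisor. Then (R) holds on all bounded smooth domains exactly when the quotients have no common complex zero other than $0$. The Cauchy–Riemann equations in several variables violate this condition.

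**Special Case 2.** *For generic coefficients in three variables, (R′) holds on all bounded Lipschitz domains exactly when $l\ne m+1$.*

Indeed, the rank of a generic symbol drops by $c$ on a subset of the projective plane of codimension $c(c+|l-m|)$. If $|l-m|\ge2$, it never drops. If $l=m$ or $l=m-1$, it drops by at most one, and $P$ is locally equivalent to the direct sum of an identity matrix and one row. In these cases (D) holds, and with it (W), (R) and (R′). If $l=m+1$, the rank drops on a nonempty finite set, whose points give thin varieties.

**Special Case 3.** Consider a homogeneous body in $\mathbb R^3$ whose strain rate is constrained to be a multiple of $\operatorname{diag}(1,1,0)$. A plane wave with amplitude $a\ne0$ and wave vector $\zeta\ne0$ is admissible only if $(a\cdot x)(\zeta\cdot x)$ is a multiple of $x_1^2+x_2^2$. So (C) holds, and the lines $\mathbb C(1,\pm i,0)$ are thin varieties. For some smooth body and some smooth impulse, the two extremum principles for the kinetic energy, over smooth admissible velocities and over compactly supported reaction stresses, therefore lead to different motions.

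**Remark.** Three questions are not settled here. The first is whether (F) is necessary for (R) under (C) when $d\ge4$ and $m\ge2$. The second is whether (C) alone implies (W) when $d=3$. The third is the exact condition for (R) in three variables without (C).
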